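# MINIMAX ESTIMATION OF THE INTEGRAL OF A SQUARED REGRESSION FUNCTION FROM A LATIN HYPERCUBE SAMPLE OF A NEARLY ADDITIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

A function of a fixed number $d\ge2$ of inputs is evaluated without noise on a Latin hypercube sample of size $n$, and all inputs and outputs are recorded. Its main effects lie in a known Hölder ball of order $0<\alpha\le1$, and its nonadditive remainder is bounded by $\varepsilon\le1$. We show that the minimax root mean squared error for the integral of a squared regression function is of order

$$(\varepsilon+n^{-\alpha})n^{-1/2}+n^{-\alpha}\min(\varepsilon,n^{-\alpha})+n^{-2\alpha-\alpha/(2\alpha+1)},$$

uniformly in $\varepsilon$. A single estimator attains this order without knowing $\varepsilon$. For additive functions, the root-$n$ rate is therefore attainable exactly when $\alpha\ge(\sqrt3-1)/4$, and Latin hypercube sampling is rate optimal among all designs exactly when $\alpha\ge(\sqrt5-1)/4$. Reflecting the points of adjacent strata lowers the second threshold to $1/4$.

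*AMS subject classifications.* Primary 62D05; secondary 62C20, 62G20.

*Key words and phrases.* Additive function, integrated squared regression function, Latin hypercube sampling, minimax lower bound, Sobol' index.

## 1 Introduction

The Latin hypercube sample of McKay, Beckman and Conover (1979) places one point in each of $n$ equal strata of every input. Its runs $X(1),\dots,X(n)\in[0,1]^d$ may be labelled so that

$$X_j(i)=(\pi_j(i)-U_{i,j})/n,\qquad 1\le i\le n,\ 1\le j\le d,$$

where

(i) $\pi_1$ is the identity and $\pi_2,\dots,\pi_d$ are uniform random permutations of $\{1,\dots,n\}$,

(ii) the $U_{i,j}$ are uniform on $[0,1]$, and

(iii) all these random elements are independent.

For $f:[0,1]^d\to\mathbb R$, put $Y_i=f(X(i))$, $\mu=\int f$ and $\hat\mu_n=n^{-1}\sum_iY_i$. The regression functions $g_j$ and the remainder $f_{rem}$ are defined by

$$g_j(x_j)=\int f(x)\prod_{l\ne j}dx_l,\qquad f(x)=\sum_{j=1}^dg_j(x_j)-(d-1)\mu+f_{rem}(x).$$

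Stein (1987) showed that $n\,Var(\hat\mu_n)\to\int f_{rem}^2$ for square integrable $f$. To estimate this limit, Owen (1992) studied the quantities $\theta_k=\int_0^1g_k^2$. They also matter in sensitivity analysis, where $\theta_k-\mu^2$ is the numerator of a first order Sobol' index. By symmetry we take $k=1$.

Loh (1994) constructed estimators of $\theta_1$ which converge at the rate $n^{-1/2}$ when $g_1$ is Hölder of order $\alpha>1/4$ and a fourth moment condition holds. They use only the pairs $(X_1(i),Y_i)$. For a continuous additive function, his asymptotic variance reduces to

$$4(\theta_1-\mu^2)\sum_{j\ge2}(\theta_j-\mu^2).$$

Thus their rate does not improve on the functions for which Latin hypercube sampling is most effective.

In a computer experiment the other inputs are known as well. This article determines how far they allow both the rate $n^{-1/2}$ and the threshold $1/4$ to be improved. Fix $d\ge2$, $0<\alpha\le1$ and $M>0$. For $0\le\varepsilon\le1$, let $\mathcal G(\varepsilon)$ be the class of measurable $f$ such that

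$$|g_j(t)|\le M,\qquad |g_j(s)-g_j(t)|\le M|s-t|^\alpha,\qquad |f_{rem}(x)|\le\varepsilon$$

for all $j,s,t,x$. Unlike Loh's class, this restricts every main effect and requires a bounded remainder. The remainder need not be continuous. Define

$$\mathcal R_n(\varepsilon)=\inf_{\tilde\theta}\sup_{f\in\mathcal G(\varepsilon)}\{E(\tilde\theta-\theta_1)^2\}^{1/2},$$

where $\tilde\theta$ ranges over all estimators based on $\{X(i),Y_i:1\le i\le n\}$. Write $\delta=n^{-\alpha}$ and

$$\rho_{n,\kappa}(\varepsilon)=(\varepsilon+\delta)n^{-1/2}+\delta\min(\varepsilon,\delta)+\delta^2n^{-2\alpha/(4\alpha+\kappa)},\qquad\kappa=1,2.\tag{1}$$

We prove that $\mathcal R_n(\varepsilon)$ is of exact order $\rho_{n,2}(\varepsilon)$. If the points of the first column may be dependent, while each remains uniform on its stratum, the best order is $\rho_{n,1}(\varepsilon)$.

Section 2 gives the estimator and its risk bound. Section 3 establishes the matching lower bound and derives the thresholds. The proof of the upper bound and three lemmas are in the Appendix. Throughout, $C$, $c$, $c_0,c_1,\dots$ and $n_0$ are positive constants depending only on $d,\alpha,M$, and $n\ge n_0$. The values of $C$ and $c$ may change from line to line.

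REMARK. For i.i.d. inputs, root-$n$ estimators of Sobol' indices were given by Gamboa, Gremaud, Klein and Lagnoux (2022) and Da Veiga et al. (2023). Panin (2021) bounded the error of a plug-in index by the approximation error of the fitted function. Correcting such a fit by Monte Carlo goes back to Bakhvalov (1959). Blanchet, Chen, Lu and Ying (2023) obtained minimax rates in this way for moments of $f$. The additional difficulty for $\theta_1$ is to decide how much of the residual variance belongs to the first input.

The closest results on that question concern variance estimation in regression with noise of fixed size. Below $\alpha=1/4$, the root mean squared error is of order $n^{-2\alpha}$ for an equispaced design [Wang, Brown, Cai and Levine (2008)] and $n^{-4\alpha/(4\alpha+1)}$ for random designs [Shen, Gao, Witten and Han (2020), who also treat additive models; see Aronow and Lopatto (2026) for higher dimensions]. We borrow from this literature the use of close pairs, which also appears in Müller, Schick and Wefelmeyer (2003), and the idea of disguising a rough signal as noise. Here there is no external noise. Its role is played by $f_{rem}$ and by the parts of the other main effects that the sample cannot resolve.

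## 2 A class of cross-fitted nearest neighbour estimators

Call the design of Section 1 *ordinary*. A design is *coupled* if $U_{1,1},\dots,U_{n,1}$ have any joint law with uniform marginals, are independent of the other columns, and everything else is unchanged. Call the runs $2l-1$ and $2l$ *twins*. The *reflected* design is the coupled design in which

$$U_{2l,1}=1-U_{2l-1,1}$$

and the $U_{i,1}$ with odd $i$ are independent. This is a form of the antithetic sampling of Hammersley and Morton (1956). In this section the design is either ordinary, with $\kappa=2$, or reflected, with $\kappa=1$.

We split the runs into two folds and use each to correct a fit made on the other, as in Schick (1986). For each $1\le l\le n/4$, an independent fair coin sends one of the pairs $\{4l-3,4l-2\}$ and $\{4l-1,4l\}$ to the first fold and the other pair to the second. Any remaining runs go to the first fold.

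For a fold $A$, let $S_j$ be the union of the strata it occupies in coordinate $j$. Write $E_A$ and $Var_A$ for mean and variance under the uniform distribution on $S_1\times\dots\times S_d$.

Let $\hat f(x)=\sum_j\hat u_j(x_j)$ minimize

$$\max_{i\notin A}\Big|Y_i-\sum_{j=1}^du_j(X_j(i))\Big|\tag{2}$$

over functions satisfying $|u_j|\le2M$ and $|u_j(s)-u_j(t)|\le M|s-t|^\alpha$. This is a linear program in the values $u_j(X_j(i))$. We break ties lexicographically and extend the solution by

$$\hat u_j(t)=\min\Big[2M,\ \min_{i\notin A}\{\hat u_j(X_j(i))+M|t-X_j(i)|^\alpha\}\Big].$$

Put $w=\hat u_1-E_A\hat u_1$. For $i\in A$ put $R_i=Y_i-\hat f(X(i))$, and let $\bar R$ be the average of these residuals.

For $0<\tau\le1$, let $I_l(\tau)$ indicate that $X_1(2l-1)$ and $X_1(2l)$ both lie within $\tau/n$ of the common endpoint of their strata. Then $EI_l(\tau)=\tau^\kappa$. If $A$ contains $\nu$ pairs of twins, define

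$$T_A(\tau)=\frac1{2\nu\tau^\kappa}\sum_{l:\,2l\in A}I_l(\tau)(R_{2l}-R_{2l-1})^2,$$

$$V_A=E_Aw^2+\frac2{|A|}\sum_{i\in A}w(X_1(i))R_i+\frac1{|A|}\sum_{i\in A}(R_i-\bar R)^2.$$

Summing over the two folds gives the class of estimators

$$\hat\theta_n(\tau)=\hat\mu_n^2+\sum_A\frac{|A|}n\{V_A-T_A(\tau)\}.\tag{3}$$

A small $\tau$ reduces the bias caused by the roughness of $g_1$. However, it measures the residual variance only near the endpoints of strata, which is misleading when $f_{rem}$ is large. We therefore put $\tau_n=n^{-1/(4\alpha+\kappa)}$ and let $\theta_n^*$ be the point of the interval

$$J=[\hat\theta_n(1),\ \hat\theta_n(1)+8M^2\delta^2]$$

nearest to $\hat\theta_n(\tau_n)$. This estimator uses $\alpha$ and $M$ but not $\varepsilon$. Averaging it over the coins gives a nonrandomized estimator with no larger risk.

**Theorem 1** *Let the design be ordinary with $\kappa=2$, or reflected with $\kappa=1$. Then for all $0\le\varepsilon\le1$ and $f\in\mathcal G(\varepsilon)$,*

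$$\{E(\theta_n^*-\theta_1)^2\}^{1/2}\le C\rho_{n,\kappa}(\varepsilon).$$

For additive functions this takes the following form.

**Corollary 1** *Under ordinary Latin hypercube sampling, $E(\theta_n^*-\theta_1)^2\le Cn^{-2\gamma(\alpha)}$ for all $f\in\mathcal G(0)$, where*

$$\gamma(\alpha)=\min\Big\{\alpha+\frac12,\ \frac{\alpha(4\alpha+3)}{2\alpha+1}\Big\}.$$

For example, at $\alpha=1/4$ the error is $O(n^{-2/3})$, and at $\alpha=1$ it is $O(n^{-3/2})$.

## 3 On the minimax lower bound

We now show that each term in (1) is necessary. In this section the design is either ordinary, with $\kappa=2$, or an arbitrary coupled design, with $\kappa=1$. All priors are independent of the design.

Let $\psi(t)$ be the distance from $t$ to the nearest integer, and let $p$ be the probability density

$$p(y)=\tfrac{15}{16}(1-y^2)^2\,1\{|y|\le1\}.$$

We use the following form of Le Cam's argument. Suppose that two priors on $\mathcal G(\varepsilon)$ put $\theta_1$ within $s/4$ of $t$ and of $t+s$, respectively, each with probability at least $7/8$. Suppose also that the resulting laws of the data are within $1/2$ in total variation. The test which compares an estimator with $t+s/2$ then errs with probability at least $1/4$ under one of the priors. Under that prior the estimation error is at least $s/4$ with probability at least $1/8$. Hence

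$$\mathcal R_n(\varepsilon)\ge s/12.\tag{4}$$

**Proposition 1** *We have $\mathcal R_n(\varepsilon)\ge c(\varepsilon+\delta)n^{-1/2}$. The lower bound $c\delta n^{-1/2}$ holds on $\mathcal G(0)$ for every design with $n$ evaluations, including sequential and randomized ones.*

PROOF. The second statement follows by Bakhvalov's argument. With independent fair signs $\xi_i$ and $c_0$ small, the function

$$f(x)=M/2+c_0\delta\,\xi_{\lceil2nx_1\rceil}\psi(2nx_1)$$

belongs to $\mathcal G(0)$. Its $\theta_1$ is a constant plus $Mc_0\delta(8n)^{-1}\sum_{i=1}^{2n}\xi_i$. Any $n$ evaluations leave at least $n$ signs conditionally independent and fair. So the posterior variance is at least $c\delta^2/n$.

For the term in $\varepsilon>0$, let $Q$ be the quantile function of $p$ and let the $\zeta_i$ be independent and uniform on $[0,1]$. Take

$$f(x)=\mu+\varepsilon Q\big((nx_1+nx_2+\zeta_{\lceil nx_1\rceil})\bmod1\big),\qquad\mu\in\{M/2,\ M/2+c_0\varepsilon n^{-1/2}\}.$$

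Every $g_j$ equals $\mu$, so $f\in\mathcal G(\varepsilon)$ and $\theta_1=\mu^2$. Given the design, the variables $(Y_i-\mu)/\varepsilon$ are i.i.d. with density $p$. Since $\sqrt p$ is Lipschitz with compact support, the squared Hellinger distance between the two laws of the data is at most $Cc_0^2$. For small $c_0$, (4) applies. □

The next construction moves variance between two inputs without changing the law of the data at all.

**Proposition 2** *We have $\mathcal R_n(\varepsilon)\ge c\delta\min(\varepsilon,\delta)$.*

PROOF. Let $\Gamma_\phi$ be the map of $[-1,1]^2$ which rotates the unit disc anticlockwise through the angle $\phi$ and fixes the rest of the square. It preserves the uniform distribution. For $0\le\lambda\le1$, put

$$W_\lambda(u,v,y,z)=\big\langle(\psi(u),\psi(v)),\ \Gamma_{\lambda\psi(u)\psi(v)}(y,z)\big\rangle,$$

$$f_\lambda(x)=c_0\delta\,W_\lambda(nx_1,nx_2,y_{\lceil nx_1\rceil},z_{\lceil nx_2\rceil}),$$

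where the $y_i$ and $z_i$ are independent and uniform on $[-1,1]$.

The function $f_0$ is additive and continuous, and $f_\lambda=f_0$ whenever $nx_1$ or $nx_2$ is an integer. Hence $f_\lambda$ is continuous, bounded by $c_0\delta$, and Lipschitz with constant $Cc_0\delta n$. For small $c_0$, its regression functions satisfy the conditions of $\mathcal G(\varepsilon)$. Also $|f_\lambda-f_0|\le c_0\delta\lambda$, so the remainder of $f_\lambda$ is bounded by $4c_0\delta\lambda$. Thus $f_\lambda\in\mathcal G(\varepsilon)$ if $c_0\le1/4$ and $\lambda\le\varepsilon/\delta$.

Distinct runs use distinct $y_i$ and distinct $z_i$. Given the design, the $n$ pairs $(y,z)$ that occur are therefore independent and uniform on the square, and they remain so after rotation. So the law of the data does not depend on $\lambda$. An estimator has the same mean under the two priors, which gives

$$2\mathcal R_n(\varepsilon)\ge|E\theta_1(f_\lambda)-E\theta_1(f_0)|.\tag{5}$$

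Let $m_\lambda(u,y)$ be the average of $W_\lambda$ over $v\in[0,1]$ and $z\in[-1,1]$. On the disc,

$$W_\lambda=W_0+\lambda\psi(u)\psi(v)\{\psi(v)y-\psi(u)z\}+O(\lambda^2).$$

Since $\int_0^1\psi^2=1/12$, it follows that

$$m_\lambda(u,y)=y\psi(u)\{1+\lambda(1-y^2)^{1/2}/12\}+O(\lambda^2).$$

Given the $y_i$, the first regression function of $f_\lambda$ is at each point an average of $n$ independent bounded terms. Therefore

$$E\theta_1(f_\lambda)=c_0^2\delta^2\Big\{E\int_0^1m_\lambda^2(u,y_1)\,du+O(1/n)\Big\}.$$

By (5), $\mathcal R_n(\varepsilon)\ge\delta^2(c\lambda-C\lambda^2-C/n)$. Take $\lambda=c_1\min(1,\varepsilon/\delta)$ with $c_1$ small. The last term can be moved to the left side because $\delta^2/n\le C\mathcal R_n(\varepsilon)$ by Proposition 1. □

For the third term, we attach a rapidly oscillating function to one of two inputs and show that the data do not reveal which.

**Proposition 3** *We have $\mathcal R_n(0)\ge c\delta^2n^{-2\alpha/(4\alpha+\kappa)}$.*

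PROOF. If $\alpha\ge\kappa/4$, then $\alpha+2\alpha/(4\alpha+\kappa)\ge1/2$ and the claim follows from Proposition 1. Assume that $\alpha<\kappa/4$. For a constant $D\ge4$ to be chosen, put

$$N=\lceil Dn^{1+1/(4\alpha+\kappa)}\rceil,\qquad\tau=n/N,\qquad a=c_0N^{-\alpha}=c_0\delta\tau^\alpha.$$

Let $\zeta_0,\dots,\zeta_N$ be independent and uniform on $[0,1]$. Let $\Theta$ interpolate linearly between the values $\Theta(l/N)=\zeta_0+\dots+\zeta_l$, and put $F=4\psi\circ\Theta-1$. Then $F$ is $4N$-Lipschitz, and $F(t)$ is uniform on $[-1,1]$ for every $t$.

If $t-s\ge2/N$, the restrictions of $F$ to $[0,s]$ and $[t,1]$ are independent. Indeed, $[s,t]$ contains an interval $[(l-1)/N,l/N]$, and $\Theta(l/N)\bmod1$ is independent of all the $\zeta_i$ with $i\ne l$.

Let the $\eta_{j,i}$ be independent with density $p$, and independent of $F$. Define

$$G_j(t)=c_0\delta\,\eta_{j,\lceil nt\rceil}\psi(nt)^\alpha,\qquad f^{(j)}(x)=G_1(x_1)+G_2(x_2)+aF(x_j),\qquad j=1,2.$$

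The Hölder constants of $G_j$ and $aF$ are at most $2c_0$ and $4c_0$. So both functions belong to $\mathcal G(0)$ for small $c_0$.

First we compare the values of $\theta_1$. By the independence properties above, $\int G_2$ and $a\int F$ are centred with standard deviation $O(\delta n^{-1/2})$. Likewise

$$\int G_1^2-E\int G_1^2,\qquad a\int G_1F,\qquad a^2\int(F^2-1/3)$$

are centred with standard deviation $O(\delta^2n^{-1/2})$. Hence

$$E\Big|\theta_1(f^{(j)})-E\int G_1^2-\frac{a^2}3\,1\{j=1\}\Big|\le C\delta^2n^{-1/2}=o(a^2).\tag{6}$$

Next we compare the laws $P_1$ and $P_2$ of the data. Let $P_*$ be the law obtained when the values $F(X_j(i))$ are replaced by independent uniform variables on $[-1,1]$. This law is the same for $j=1$ and $j=2$.

Fix $j$ and put $j'=3-j$. Call two runs close if their $j$th coordinates differ by less than $2/N$. Since $N\ge4n$, the close pairs are disjoint. Both members of a close pair lie within $2/N$ of a common endpoint of their strata, so the expected number of close pairs is at most $4n\tau^\kappa$.

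Condition on the design and on $G_j$. After a known shift and rescaling, the $i$th output is

$$\eta_{j',\pi_{j'}(i)}+a_iF(X_j(i)),\qquad a_i=\tau^\alpha\psi(nX_{j'}(i))^{-\alpha}.$$

Under $P_j$, the close pairs and the remaining single runs are mutually independent. Each single output has the same law as under $P_*$. By Lemma 3 in the Appendix, and because discarding $G_j$ cannot increase the Kullback–Leibler divergence,

$$KL(P_j\,\|\,P_*)\le C\,E\sum_{\{i,i'\}\text{ close}}a_i^2a_{i'}^2.$$

Closeness depends only on column $j$, and the $a_i$ depend only on column $j'$. For the ordinary design,

$$Ea_i^2a_{i'}^2=\tau^{4\alpha}\Big(\int_0^1\psi^{-2\alpha}\Big)^2.$$

For a coupled design, the Cauchy–Schwarz inequality gives $Ea_i^2a_{i'}^2\le\tau^{4\alpha}\int_0^1\psi^{-4\alpha}$. In each case the integral is finite because $\alpha<\kappa/4$. Thus

$$KL(P_j\,\|\,P_*)\le Cn\tau^{4\alpha+\kappa}\le C/D,$$

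with $C$ independent of $D$. For large $D$, Pinsker's inequality puts $P_1$ and $P_2$ within $1/2$ in total variation. By (6) and Markov's inequality, (4) applies with $s=a^2/3$. □

Since $\mathcal G(0)\subset\mathcal G(\varepsilon)$, the three propositions give the following result.

**Theorem 2** *Let the design be ordinary with $\kappa=2$, or any coupled design with $\kappa=1$. Then for all $0\le\varepsilon\le1$,*

$$\mathcal R_n(\varepsilon)\ge c\rho_{n,\kappa}(\varepsilon).$$

By Theorems 1 and 2, $\theta_n^*$ is minimax up to a constant simultaneously for all $\varepsilon\in[0,1]$. They also show that no coupling of the first column has a better order of risk than reflection.

**Corollary 2** *Consider the additive class $\mathcal G(0)$.*

*(a) Under ordinary Latin hypercube sampling, $\mathcal R_n(0)$ is of exact order $n^{-\gamma(\alpha)}$. It is $O(n^{-1/2})$ if and only if $\alpha\ge(\sqrt3-1)/4\approx0.183$.*

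*(b) The best order over all designs with $n$ evaluations is $n^{-1/2-\alpha}$. Ordinary Latin hypercube sampling attains it if and only if $\alpha\ge(\sqrt5-1)/4\approx0.309$.*

*(c) For the reflected design, the thresholds in (a) and (b) become $(\sqrt5-1)/8$ and $1/4$.*

PROOF. Proposition 1 gives the lower bound over all designs. To attain it, spend half the evaluations on a stratified sample along a line parallel to the first axis. On that line $f$ equals $g_1$ plus a constant, so the empirical variance estimates $\theta_1-\mu^2$ with error $O(\delta n^{-1/2})$. A Latin hypercube sample on the other half estimates $\mu$ to the same order.

For the thresholds, compare $2\alpha+2\alpha/(4\alpha+\kappa)$ with $1/2$ and with $\alpha+1/2$. For $\kappa=2$ the conditions are $8\alpha^2+4\alpha\ge1$ and $4\alpha^2+2\alpha\ge1$. For $\kappa=1$ they are $16\alpha^2+4\alpha\ge1$ and $8\alpha^2+2\alpha\ge1$. □

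REMARK. Formula (1) also says how much interaction can be tolerated. For $(\sqrt3-1)/4\le\alpha<1/4$, ordinary Latin hypercube sampling permits the root-$n$ rate on $\mathcal G(\varepsilon_n)$ if and only if $\varepsilon_n=O(n^{\alpha-1/2})$.

## 4 Appendix

PROOF OF THEOREM 1. Write $\|\cdot\|$ for the $L_2$ norm of a random variable. We shall show that for $0<\tau\le1$,

$$\hat\theta_n(\tau)=\theta_1-B(\tau)+\Xi(\tau),\qquad0\le B(\tau)\le8M^2\delta^2\tau^{2\alpha},\tag{7}$$

where

$$\|\Xi(\tau)\|\le C\big[(\varepsilon+\delta)n^{-1/2}+(\varepsilon+\delta)^2(n\tau^\kappa)^{-1/2}+\varepsilon(\varepsilon+\delta)1\{\tau<1\}\big].\tag{8}$$

This suffices. By (7), $\theta_1$ is within $|\Xi(1)|$ of $J$. Projection onto $J$ is a contraction, so

$$|\theta_n^*-\theta_1|\le|\Xi(1)|+\min\{8M^2\delta^2,\ |\hat\theta_n(\tau_n)-\theta_1|\}.$$

If $\varepsilon>\delta$, use the first term of the minimum. If $\varepsilon\le\delta$, use the second, together with

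$$\tau_n^{2\alpha}=(n\tau_n^\kappa)^{-1/2}=n^{-2\alpha/(4\alpha+\kappa)}.$$

Call a random variable *negligible* if its norm is at most $C(\varepsilon+\delta)n^{-1/2}$. We begin with the identity

$$\theta_1=\mu^2+\sum_A\frac{|A|}n\{Var_A\,g_1+(E_Ag_1-\mu)^2\}.\tag{9}$$

Let $\bar g_j$ be obtained by averaging $g_j$ over each stratum. Then $\hat\mu_n-\mu$ is the sample mean of $\sum_j(g_j-\bar g_j)+f_{rem}$, a centred function bounded by $C(\varepsilon+\delta)$. By Lemma 1 below, $\hat\mu_n-\mu$ is negligible. Since $f$ is bounded, so is $\hat\mu_n^2-\mu^2$.

Next, $2\int_{S_1}(g_1-\mu)$ is the difference between the integrals of $g_1-\mu$ over $S_1$ and over its complement. Up to $O(1/n)$, this is a sum of $\lfloor n/4\rfloor$ terms of size $O(\delta/n)$ with independent fair signs. Its fourth moment is therefore $O(\delta^4n^{-2}+n^{-4})$. As $\delta\ge1/n$, the term $(E_Ag_1-\mu)^2$ is negligible.

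It remains to compare $V_A-T_A(\tau)$ with $Var_A\,g_1$. Fix a fold $A$, and let $\mathcal H$ be generated by the coins and the runs outside $A$. Given $\mathcal H$, the fit $\hat f$ is fixed, and the runs of $A$ form a Latin hypercube sample on $S_1\times\dots\times S_d$. Its first column is ordinary or reflected as before, because twins are never separated.

Write $z=(x_2,\dots,x_d)$ and $Z(i)=(X_2(i),\dots,X_d(i))$. With the functions $r_j$ of Lemma 2 below,

$$R(x):=f(x)-\hat f(x)=r_1(x_1)+e(z)+f_{rem}(x),\qquad e(z)=\sum_{j\ge2}r_j(x_j).$$

The same lemma shows that the $\mathcal H$-measurable variable $\Delta=\varepsilon+\delta+\sum_j(\int r_j^4)^{1/4}$ satisfies

$$\Delta\le C,\qquad E\Delta^4\le C(\varepsilon+\delta)^4.\tag{10}$$

Each $S_j$ has length at least $1/3$, so $E_AR^4$ and $E_Ae^4$ are at most $C\Delta^4$. For $t\in[0,1]$, define

$$b(t)=E_Af_{rem}(t,\cdot),\qquad v(t)=Var_A\{e+f_{rem}(t,\cdot)\}.$$

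Then

$$v(t)\le C\Delta^2,\qquad|v(t)-Var_A\,e|\le C\varepsilon\Delta.\tag{11}$$

The value $b(t)$ is the conditional mean, given $\mathcal H$, of $|A|^{-1}\sum_{i\in A}f_{rem}(t,Z(i))$. Given only the coins, this average is centred. Jensen's inequality and Lemma 1 for the whole sample give $E\{b^2(t)\mid\text{coins}\}\le C\varepsilon^2/n$. Hence

$$\text{the average of }|b|\text{ over any set of positive length determined by the coins is negligible.}\tag{12}$$

By Lemma 1 and the boundedness of $w$ and $R$, the sample means of $wR$, $R$ and $R^2$ over $A$ have conditional variances at most $C\Delta^2/n$. Up to a negligible error, $V_A$ therefore equals

$$E_Aw^2+2E_A(wR)+Var_AR=Var_A(\hat u_1+R)=Var_A(g_1+b)+E_Av.$$

The last step conditions on $x_1$ and uses the fact that $\hat u_1+r_1-g_1$ is constant. By (12),

$$V_A-Var_A\,g_1-E_Av\quad\text{is negligible.}\tag{13}$$

Now consider twins $i,i'\in A$, and condition on $\mathcal H$, $X_1(i)=t$ and $X_1(i')=t'$. The covariance bound in Lemma 1 gives

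$$\tfrac12E(R_i-R_{i'})^2=\tfrac12\{v(t)+v(t')\}+\tfrac12\{r_1(t)-r_1(t')\}^2+O\big(|b(t)|+|b(t')|+\Delta^2/n\big).\tag{14}$$

To obtain $E\{T_A(\tau)\mid\mathcal H\}$, we average (14) over the twins and over the law of $(t,t')$ given $I_l(\tau)=1$. Under this law, each of $t,t'$ is uniform on its window of length $\tau/n$. The three terms behave as follows.

(i) By (11), the average of the first term differs from $E_Av$ by at most $C\varepsilon\Delta$. If $\tau=1$, the windows cover all of $S_1$ except at most one stratum, and the difference is at most $C\Delta^2/n$.

(ii) The function $r_1$ has Hölder constant at most $2M$, and $|t-t'|\le2\tau/n$. So the average $B_A(\tau)$ of the second term lies in $[0,8M^2\delta^2\tau^{2\alpha}]$.

(iii) The average of the third term is negligible by (10) and (12).

Finally, the conditional fourth moment of $R_i-R_{i'}$ is at most $C\Delta^4$ for all $t,t'$ in the two strata. Lemma 1 therefore yields

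$$Var\{T_A(\tau)\mid\mathcal H\}\le C\Delta^4/(n\tau^\kappa).$$

Together with (9), (10) and (13), these bounds prove (7) and (8), with $B(\tau)=\sum_A(|A|/n)B_A(\tau)$. □

**Lemma 1** *Consider either the whole sample, or a fold conditionally on $\mathcal H$, and let $m$ be the number of its runs. Divide them into groups consisting of the pairs of twins and at most one single run. If $\phi_q$ is a square integrable function of the points in group $q$, then*

$$Var\Big(\sum_q\phi_q\Big)\le8d\sum_qE\phi_q^2.$$

*Moreover, for distinct runs $i,i'$ and square integrable $\phi,\tilde\phi$,*

$$|Cov\{\phi(Z(i)),\tilde\phi(Z(i'))\}|\le\frac{8d}{m-1}\|\phi(Z(i))\|\,\|\tilde\phi(Z(i'))\|.$$

PROOF. Put $S=\sum_q\phi_q$. Its independent arguments are the $d-1$ permutations and, for each group, the collection of its variables $U_{i,j}$. By the Efron–Stein inequality, $Var(S)$ is at most the sum of the expected variances in these arguments separately. The argument belonging to group $q$ contributes at most $E\phi_q^2$.

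The random transposition walk has spectral gap $2/m$ [Diaconis and Shahshahani (1981)]. That is, for any function $h$ of a uniform permutation $\pi$ of $m$ objects,

$$Var\,h(\pi)\le\frac1{4m}\sum_{i,i'}E\{h(\pi)-h(\pi\circ(i\ i'))\}^2.$$

Let $q(i)$ be the group of run $i$. A transposition preserves the law of the sample and changes only $\phi_{q(i)}$ and $\phi_{q(i')}$. The resulting change in $S$ has second moment at most $8(E\phi_{q(i)}^2+E\phi_{q(i')}^2)$. Each permutation thus contributes at most $8\sum_qE\phi_q^2$, which proves the first claim.

The $Z(i)$ are exchangeable, so

$$Var\sum_i\phi(Z(i))=m\,Var\,\phi(Z(i))+m(m-1)Cov\{\phi(Z(i)),\phi(Z(i'))\}.$$

This sum does not involve the first column. The preceding argument therefore applies with single runs as groups, and bounds the left side by $8dm\|\phi(Z(i))\|^2$. This proves the second claim for $\tilde\phi=\phi$. The general case follows by polarization, since the covariance is a symmetric bilinear form. □

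**Lemma 2** *Let $f\in\mathcal G(\varepsilon)$ and let $\hat f$ be given by (2). There is an $\mathcal H$-measurable decomposition*

$$f-f_{rem}-\hat f=\sum_jr_j(x_j)$$

*in which each $r_j$ differs from $g_j-\hat u_j$ by a constant, $|r_j|\le C$, and $E\int_0^1r_j^4\le C(\varepsilon+\delta)^4$.*

PROOF. We first show that binned versions of different coordinates are nearly uncorrelated. The passage from a discrepancy bound to an operator bound is in the spirit of Bilu and Linial (2006).

Condition on the coins. Let $0<\beta<1$ and an integer $L$ be constants, to be chosen in this order. Let $\Omega$ consist of the first $KL$ runs outside $A$, where $K=\lfloor(n-|A|)/L\rfloor$. For each $j$, order these runs by their $j$th coordinate and divide them into $K$ consecutive *$j$-bins* of size $L$.

On $\mathbb R^\Omega$, let $|\cdot|_r$ be the $L_r$ norm for the uniform probability. Let $\Pi_j$ denote averaging over $j$-bins, and $\Pi$ averaging over $\Omega$.

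Take $j\ne l$. Let $S$ be a union of $j$-bins and $T$ a union of $l$-bins, both specified by the ranks of the bins. Let $s,t$ be their proportions in $\Omega$, and put $h=K\max(s,t)$. The count $H=|S\cap T|$ is hypergeometric with mean $KLst\le Lh^2/K$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [Hoeffding (1963), Theorem 4]. Bennett's bound thus gives, when $st>0$,

$$P(|H-EH|\ge x)\le2\exp\{-(x/2)\log(1+x/EH)\}.$$

For $u\ge1$ we have $\log(1+\beta u)\ge\beta\log(1+u)\ge(\beta/2)\log(eu)$. Consequently

$$P(|H-EH|\ge\beta Lh)\le2(eK/h)^{-\beta^2Lh/4}.$$

There are at most $(eK/h)^{2h}$ pairs $(S,T)$ with a given $h\ge1$, and $(eK/h)^h\ge eK$ for $1\le h\le K$. Choose $L\ge28/\beta^2$. Outside an event of probability $O(n^{-4})$, we then have for all $j\ne l$ and all $S,T$,

$$\Big|\frac{|S\cap T|}{KL}-st\Big|\le\min\{s,\ t,\ \beta(s+t)\}.\tag{15}$$

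The bounds by $s$ and $t$ always hold.

Assume (15). Let $y,y'\in\mathbb R^\Omega$ be nonnegative and constant on $j$-bins and $l$-bins respectively. Their covariance on $\Omega$ is the integral, over $u,u'>0$, of the signed discrepancy in (15) for $S=\{y>u\}$ and $T=\{y'>u'\}$. Use the bound $s$ where $u'\le\beta^{1/2}u$, the bound $t$ where $u\le\beta^{1/2}u'$, and the third bound elsewhere. Since $\int_0^\infty u\,s(u)\,du=|y|_2^2/2$, the covariance is at most

$$\beta^{1/2}(|y|_2^2+|y'|_2^2)$$

in absolute value.

Splitting general vectors into positive and negative parts shows that $\Pi_j\Pi_l-\Pi$ has norm at most $4\beta^{1/2}$ on $L_2$. Its norm on $L_\infty$ is at most 2. By the Riesz–Thorin theorem, we can choose $\beta$ so that

$$|(\Pi_j\Pi_l-\Pi)y|_8\le|y|_8/(2d),\qquad y\in\mathbb R^\Omega,\ j\ne l.\tag{16}$$

Next we control the lengths of the bins. For each $j$, partition $[0,1]$ into $K$ intervals, each containing the coordinates of one $j$-bin. Denote their lengths by $\ell_{j,q}$, and put

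$$\Lambda^8=1+\sum_jK^{-1}\sum_q(n\ell_{j,q})^8.$$

For $j\ge2$, the strata occupied by $\Omega$ form a uniform random subset of size at least $n/3$. The gaps between them, including the two end gaps, are exchangeable. Each gap contains at least $h$ empty strata with probability at most $(2/3)^h$. For $j=1$ the gaps are bounded by a constant. Each interval meets at most $L+1$ gaps and $L+2$ occupied strata, so $E\Lambda^8\le C$.

We now turn to the fit. The function $f-f_{rem}=g_1+\sum_{j\ge2}(g_j-\mu)$ is feasible in (2), so $|f-f_{rem}-\hat f|\le2\varepsilon$ at every run outside $A$. Write this difference as $r_0+\sum_jr_j$, where $r_j$ is $g_j-\hat u_j$ centred over $\Omega$. Then $|r_0|\le2\varepsilon$ and $|r_j|\le C$. The vectors $y_j=(r_j(X_j(i)))_{i\in\Omega}$ satisfy

$$\Pi y_j=0,\qquad\Big|\sum_jy_j\Big|_8\le4\varepsilon,\qquad|y_j-\Pi_jy_j|_8\le2M\delta\Lambda.$$

Apply (16) to the identity

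$$y_j=(y_j-\Pi_jy_j)+\Pi_j\sum_ly_l-\sum_{l\ne j}\Pi_j(y_l-\Pi_ly_l)-\sum_{l\ne j}(\Pi_j\Pi_l-\Pi)y_l.$$

The last sum has norm at most $\frac12\max_l|y_l|_8$. Hence $\max_j|y_j|_8\le C(\varepsilon+\delta)\Lambda$.

On the $q$th interval, $r_j$ is within $2M\ell_{j,q}^\alpha$ of its bin average $\bar y_{j,q}$. By the Cauchy–Schwarz inequality,

$$\int_0^1r_j^4\le C\sum_q\ell_{j,q}(\bar y_{j,q}^4+\ell_{j,q}^{4\alpha})\le C\Lambda\{|y_j|_8^4+(\delta\Lambda)^4\}\le C\Lambda^5(\varepsilon+\delta)^4.$$

The event on which (15) fails contributes $O(n^{-4})=O(\delta^4)$ to the expectation. Adding $r_0$ to $r_1$ completes the proof. □

**Lemma 3** *Let $F_1,F_2$ have any joint law with marginals uniform on $[-1,1]$. Let $\eta_1,\eta_2$ have density $p$ and be independent of each other and of $(F_1,F_2)$. For $a_1,a_2>0$, the Kullback–Leibler divergence of the law of $(\eta_1+a_1F_1,\eta_2+a_2F_2)$ from the product of its marginals is at most $Ca_1^2a_2^2$.*

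PROOF. The joint density minus the product of the marginal densities equals

$$Cov\{p(y_1-a_1F_1),\ p(y_2-a_2F_2)\}.$$

The Kullback–Leibler divergence is at most the chi-squared divergence. By the Cauchy–Schwarz inequality, the latter is at most $\chi(a_1)\chi(a_2)$, where

$$\chi(a)=\int_{|y|<1+a}\frac{Var\,p(y-aF_1)}{E\,p(y-aF_1)}\,dy.$$

If $a\ge1$, the integrand is at most $\sup p<1$, so $\chi(a)\le4a^2$. If $a<1$, the Poincaré inequality on $[-1,1]$ and the bound $(p')^2\le15p$ give

$$Var\,p(y-aF_1)\le a^2E\{p'(y-aF_1)\}^2\le15a^2E\,p(y-aF_1).$$

Hence $\chi(a)\le60a^2$ in both cases. □

## References

[1] ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] BAKHVALOV, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015) 502-516.

[3] BILU, Y. and LINIAL, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26** 495-519.

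[4] BLANCHET, J., CHEN, H., LU, Y. and YING, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *Adv. Neural Inf. Process. Syst.* **36**.

[5] DA VEIGA, S., GAMBOA, F., KLEIN, T., LAGNOUX, A. and PRIEUR, C. (2023). Sensitivity analysis from a single input/output sample. arXiv:2303.17832.

[6] DIACONIS, P. and SHAHSHAHANI, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* **57** 159-179.

[7] GAMBOA, F., GREMAUD, P., KLEIN, T. and LAGNOUX, A. (2022). Global sensitivity analysis: A novel generation of mighty estimators based on rank statistics. *Bernoulli* **28** 2345-2374.

[8] HAMMERSLEY, J. M. and MORTON, K. W. (1956). A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.* **52** 449-475.

[9] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13-30.

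[10] LOH, W. L. (1994). Estimating the integral of a squared regression function with Latin hypercube sampling. Tech. Report No. 94-28, Purdue University.

[11] MCKAY, M. D., BECKMAN, R. J. and CONOVER, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21** 239-245.

[12] MÜLLER, U. U., SCHICK, A. and WEFELMEYER, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* **37** 179-188.

[13] OWEN, A. B. (1992). A central limit theorem for Latin hypercube sampling. *J. R. Statist. Soc. B* **54** 541-551.

[14] PANIN, I. (2021). Risk of estimators for Sobol' sensitivity indices based on metamodels. *Electron. J. Statist.* **15** 235-281.

[15] SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139-1151.

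[16] SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589-3618.

[17] STEIN, M. L. (1987). Large sample properties of simulations using Latin hypercube sampling. *Technometrics* **29** 143-151.

[18] WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646-664.
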